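\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\let\proof\relax
\let\endproof\relax
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\END}{\hfill $\blacksquare$}

\title{\LARGE \bf
A Short Proof of the Maximal Invariant Set Formula for
Brunovsky Systems with Preview and Hyperbox Safe Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A controller that sees disturbances ahead of time can keep a system safe in situations where plain feedback cannot. For systems in Brunovsky canonical form with a hyperbox state constraint and an unconstrained input, Liu and Ozay determined when the maximal controlled invariant set under preview is nonempty, and gave it in closed form in that case. We give a shorter, self-contained proof, valid for every preview time and every nonempty compact disturbance set. Maximality, invariance and the nonemptiness criterion all come from a single one-step equivalence between neighboring coordinates. The proof also shows that, for these systems, the admissible inputs stop growing once the preview time reaches the state dimension. Two small examples illustrate the argument.
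\end{abstract}

\section{Introduction}

A feedback controller normally learns of a disturbance only after it has acted. With a preview time $p$, the controller already knows $d(t),\dots,d(t+p-1)$ when it selects $u(t)$. If the task is to respect a state constraint forever, the benefit of this knowledge is recorded by the maximal controlled invariant set \cite{bertsekas} of the system whose state includes the previewed values. The dimension of that set grows with $p$, so explicit descriptions of it are valuable.

Liu and Ozay \cite{liu2021} found such a description for systems in Brunovsky canonical form with a hyperbox state constraint, an unconstrained input and a polytopic disturbance set. Theirs is the only proof of the full result that we know of, and it has four stages. They expand the trajectory generated by an input to get a necessary condition for nonemptiness (Theorem~3 there). They expand the trajectory generated by the initial state to get an outer bound (Theorem~4). To show that this bound is invariant, they interpolate a controller from inputs chosen at the vertices of a box, turn both families of inequalities back into statements about trajectories, and shift time (Theorem~5). Lastly, they run this controller for $n$ steps, where $n$ is the state dimension, to produce a point of the set (Corollary~1).

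The closest earlier result without preview is due to Vidal, Schaffert, Lygeros and Sastry \cite{vidal}. For the controllable canonical form with a rectangular safe set, an unbounded scalar input and a bounded scalar disturbance, they show that the standard fixed-point iteration terminates. Preview is combined with input delay in \cite{delay}, but there the delay line is undisturbed. Later works construct implicit invariant sets, not necessarily maximal, for polytopic safe sets \cite{implicit,automaton}, or bound the rate at which additional preview loses its value \cite{regret}.

Our argument borrows three ideas. Passing interval bounds from one coordinate to the next goes back at least to \cite{vidal}. Describing an invariant set by constraints that must hold for all future disturbances is classical \cite{kolmanovsky}, and also underlies \cite{liu2021}. Regarding the input as one more state is a standard device \cite{twomoves,automaton}. We combine them by giving every coordinate, the input included, its own preview-dependent interval. Consecutive intervals are then linked by a single transition of the system.

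The contributions of this note, both for Brunovsky systems with a hyperbox state constraint and an unconstrained input, are: (i) We derive Theorems~3--5 and Corollary~1 of \cite{liu2021} together from that link, for any nonempty compact disturbance set. The two expansions merge into one calculation, and the interpolated controller, the return to trajectories and the $n$-step closed-loop run are no longer needed. (ii) We read off the admissible inputs, which lowers the critical preview time stated in \cite{liu2021} from $n+1$ to $n$. The formula and the nonemptiness criterion themselves are due to Liu and Ozay. No result from the literature is used in the proofs.

Section II fixes the setting. Section III states the theorem and the two lemmas behind it. Section IV contains examples, and Section V concludes. All proofs are in the Appendix.

\textbf{Notation:} For vectors $d_1,d_2,\dots$, we write $d_{i:j}=(d_i,\dots,d_j)$, and $d_{i,k}$ is the $k$th entry of $d_i$. The interval $[a,b]$ is empty if $a>b$, and $[a,b]-s=[a-s,b-s]$. A sum with no terms is $0$. A Cartesian product with no factors is a single point, which counts as its own vertex.

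\section{Preliminaries}

A system in Brunovsky canonical form is
\begin{align*}
\Sigma_B:\ x(t+1)=\big(x_2(t),\dots,x_n(t),u(t)\big)+d(t),
\end{align*}
with $x(t)\in\R^n$, $u(t)\in\R$ and $d(t)\in D$. Throughout, $D\subseteq\R^n$ is nonempty and compact, and $c_{k,1}$ and $c_{k,2}$ are the minimum and maximum of the $k$th coordinate over $D$. The state must stay in the hyperbox $\mathbf{B}=B_1\times\dots\times B_n$, where $B_k=[b_{k,1},b_{k,2}]$. The input is unconstrained, and we write
\begin{align*}
x_{n+1}=u,\qquad B_{n+1}=\R .
\end{align*}
The symbol $x$ still stands for $(x_1,\dots,x_n)$.

Fix a preview time $p\ge0$. The \emph{$p$-augmented system} has state $(x,w)$, where $w=d_{1:p}\in D^p$ lists the previewed disturbances. After the input is chosen, a new vector $d_{p+1}\in D$ arrives, and the successor $(x^+,w^+)$ is
\begin{align}\label{eq:aug}
x_k^+=x_{k+1}+d_{1,k}\ \ (1\le k\le n),\qquad w^+=d_{2:p+1}.
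\end{align}
This includes $p=0$, where $w$ is the empty list and $d_1$ is the newly arrived vector.

\begin{definition}
Let $C\subseteq\mathbf{B}\times D^p$. The \emph{admissible input set} at $(x,w)\in C$ is
\begin{align*}
\mathcal{A}(C,(x,w))=\{u\in\R\mid (x^+,w^+)\in C\ \ \forall d_{p+1}\in D\}.
\end{align*}
The set $C$ is \emph{controlled invariant} if each of its points has an admissible input. The union of all such sets is the \emph{maximal controlled invariant set} $C_{max,p}$.
\end{definition}

\section{Brunovsky Systems with Hyperbox Safe Sets}

We first recall the formula and the criterion of \cite{liu2021}. Let $C_p$ be the set of $(x,w)\in\mathbf{B}\times D^p$ such that, for all $1\le j<k\le n$,
\begin{multline}\label{eq:closed}
x_k+\sum_{i=1}^{\min(k-j,p)}d_{i,k-i}\\
\in\Big[\,b_{j,1}-\sum_{i=p+1}^{k-j}c_{k-i,1},\ \
b_{j,2}-\sum_{i=p+1}^{k-j}c_{k-i,2}\Big].
\end{multline}
Put $q=\max(n-p,0)$ and $\widehat b_{j,s}=b_{j,s}-\sum_{m=j}^{q}c_{m,s}$ for $1\le j\le n$ and $s=1,2$. For $v=(v_{q+1},\dots,v_n)$, let
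\begin{align*}
J(v)=\bigcap_{j=1}^n\Big([\widehat b_{j,1},\widehat b_{j,2}]-\sum_{m=\max(j,q+1)}^{n}v_m\Big).
\end{align*}
With $H=\prod_{m=q+1}^n[c_{m,1},c_{m,2}]$, the criterion is\footnote{The set $C_p$ and condition \eqref{eq:N} are (22) and (17) in the arXiv version of \cite{liu2021}. We index the entries of $v$ by the coordinates they act on, and apply the formula for $\widehat b_{j,s}$ to every $j$ in the intersection.}
\begin{align}\label{eq:N}
J(v)\neq\emptyset\quad\text{for every vertex $v$ of $H$.}
\end{align}

Our starting point is that a number stored in coordinate $k$ moves down to coordinate $1$, collecting one disturbance entry per step. We therefore ask which numbers can be stored there safely. For $1\le k\le n+1$ and $w=d_{1:p}\in D^p$, let $I_k(w)$ be the set of $x_k\in\R$ such that
\begin{align}\label{eq:I}
x_k+\sum_{i=1}^{k-j}d_{i,k-i}\in B_j
\end{align}
for all $1\le j\le k$ and all $d_{p+1},d_{p+2},\ldots\in D$. In particular, $I_1(w)=B_1$. Splitting off the first term of the sum gives the equivalence that drives the proof.

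\begin{lemma}\label{lem:step}
For $1\le k\le n$, $w\in D^p$ and $x_{k+1}\in\R$,
\begin{multline}\label{eq:step}
x_{k+1}\in I_{k+1}(w)\iff\\
x_{k+1}\in B_{k+1}\ \text{ and }\ x_k^+\in I_k(w^+)\ \ \forall d_{p+1}\in D .
\end{multline}
\end{lemma}

The next lemma is a translation. The formula is \eqref{eq:I} written out for $k\le n$, and the criterion says that \eqref{eq:I} is solvable for $k=n+1$.

\begin{lemma}\label{lem:dict}
(a) $C_p$ is the set of $(x,w)\in\R^n\times D^p$ with $x_k\in I_k(w)$ for $1\le k\le n$.

(b) Condition \eqref{eq:N} holds if and only if $I_{n+1}(w)\ne\emptyset$ for all $w\in D^p$.
\end{lemma}

Read from left to right, \eqref{eq:step} says that any input in $I_{n+1}(w)$ keeps the state in $C_p$. Read from right to left, it imposes the constraints of $C_p$, one coordinate after another, on every controlled invariant set. This leads to the main theorem, which contains Theorems~3--5 and Corollary~1 of \cite{liu2021}.

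\begin{theorem}\label{thm:main}
Consider $\Sigma_B$ with a hyperbox $\mathbf{B}$, an unconstrained input, a nonempty compact $D$ and a preview time $p\ge0$.

(i) If \eqref{eq:N} fails, then $C_{max,p}=\emptyset$.

(ii) If \eqref{eq:N} holds, then $C_{max,p}=C_p\neq\emptyset$, and $\mathcal{A}(C_p,(x,w))=I_{n+1}(w)$ for all $(x,w)\in C_p$.
\end{theorem}

No disturbance later than $d_n$ appears in \eqref{eq:I}, so a longer preview changes nothing.

\begin{corollary}\label{cor:critical}
In the setting of Theorem~\ref{thm:main}, let $p\ge n$. Then $C_{max,p}=C_{max,n}\times D^{p-n}$, and at every point of this set
\begin{align*}
\mathcal{A}(C_{max,p},(x,d_{1:p}))=\mathcal{A}(C_{max,n},(x,d_{1:n})).
\end{align*}
\end{corollary}

The first equality is Theorem~6 of \cite{liu2021}. The second is stated there with $n+1$ in place of $n$.

\begin{remark}
The two variants mentioned in \cite{liu2021} need no new argument. If the disturbance enters as $\overline{E}d$ for a matrix $\overline{E}$, read $d_{i,k}$ as the $k$th entry of $\overline{E}d_i$ everywhere, and take $c_{k,1},c_{k,2}$ from $\overline{E}D$. If there are several Brunovsky chains, each with its own unconstrained input and its own hyperbox, define the sets $I_k(w)$ for each chain and carry out every step of the proof chain by chain, with a common $w$. The maximal set is then cut out by the constraints of all chains if each chain satisfies \eqref{eq:N}, and is empty otherwise. \END
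\end{remark}

\section{Illustrative Examples}

\subsection{Two States and One Step of Preview}
Let $n=2$, $p=1$, $\mathbf{B}=[-1,1]^2$ and $D=[-c,c]^2$ with $c\ge0$. Starting from $I_1(w)=[-1,1]$, two applications of \eqref{eq:step} give
\begin{align*}
I_2(w)&=\{x_2\mid |x_2|\le1,\ |x_2+d_{1,1}|\le1\},\\
I_3(w)&=\{u\mid |u+d_{1,2}|\le1-c\}.
\end{align*}
For $c\le1$, the maximal set is therefore the part of $\mathbf{B}\times D$ where $|x_2+d_{1,1}|\le1$, and $u=-d_{1,2}$ is admissible throughout it. For $c>1$ the maximal set is empty, although $C_1$ still contains the origin. So the formula does need hypothesis \eqref{eq:N}.

\subsection{A System That Needs $n$ Steps of Preview}
Let $\mathbf{B}=[-1,1]\times[-2,2]^{n-1}$ and $D=[-2,2]\times\{0\}^{n-1}$. For $k=n+1$, condition \eqref{eq:I} reads $|u+d_{n,1}|\le1$ when $j=1$, and $|u|\le2$ when $2\le j\le n$. If $p<n$, the first inequality must hold for all $d_{n,1}\in[-2,2]$, which is impossible. If $p\ge n$, then $u=-d_{n,1}$ satisfies all of them. Hence $C_{max,p}\ne\emptyset$ exactly when $p\ge n$, and the threshold in Corollary~\ref{cor:critical} cannot be lowered in general.

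\section{Conclusion}
For a Brunovsky system with preview, a hyperbox state constraint and an unconstrained input, the safe values of each coordinate are determined by those of its neighbor one step later. This fact yields the formula and the nonemptiness criterion of Liu and Ozay, together with all admissible inputs. The argument relies on the safe set being a product, and it does not address constraints that couple different coordinates.

\section{Appendix}

\begin{proof}[Proof of Lemma \ref{lem:step}]
In the definition of $I_{k+1}(w)$, the condition for $j=k+1$ is $x_{k+1}\in B_{k+1}$. Since $x_{k+1}+d_{1,k}=x_k^+$, the conditions for $j\le k$ are
\begin{align*}
x_k^++\sum_{i=1}^{k-j}d_{i+1,k-i}\in B_j .
\end{align*}
For fixed $d_{p+1}$, these hold for all $d_{p+2},d_{p+3},\ldots\in D$ exactly when $x_k^+\in I_k(w^+)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:dict}]
For $j=k$, \eqref{eq:I} says $x_k\in B_k$. For $j<k$, the terms with $i>p$ come from different vectors $d_i$, each free in $D$. Their sum thus has minimum $\sum_{i=p+1}^{k-j}c_{k-i,1}$ and maximum $\sum_{i=p+1}^{k-j}c_{k-i,2}$. As $B_j$ is an interval, \eqref{eq:I} holds for all these vectors exactly when \eqref{eq:closed} holds. Taking $k\le n$ gives (a).

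Taking $k=n+1$ and $m=n+1-i$ gives $I_{n+1}(w)=J(v)$, where $v_m=d_{n+1-m,m}$ for $q<m\le n$. These entries also come from different vectors $d_i$. So, as $w$ ranges over $D^p$, the point $v$ stays in $H$ and reaches every vertex of $H$. The set $\{v\mid J(v)\ne\emptyset\}$ is convex, being a projection of the polyhedron $\{(u,v)\mid u\in J(v)\}$. Hence it contains $H$ as soon as it contains the vertices, and (b) follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We use $C_p$ and \eqref{eq:N} in the form given by Lemma~\ref{lem:dict}. Let $C$ be controlled invariant. We claim that, for $1\le k\le n+1$,
\begin{align}\label{eq:claim}
(x,w)\in C,\ x_{n+1}\in\mathcal{A}(C,(x,w))\ \Rightarrow\ x_k\in I_k(w).
\end{align}
For $k=1$ this is $x_1\in B_1$. If it holds for some $k\le n$, apply it to the successors $(x^+,w^+)$, which lie in $C$ and so have admissible inputs of their own. Then $x_k^+\in I_k(w^+)$ for all $d_{p+1}$. Since $x_{k+1}\in B_{k+1}$, \eqref{eq:step} gives the claim for $k+1$. In particular, $C\subseteq C_p$.

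(i) Suppose $C\ne\emptyset$, and let $w\in D^p$. Start in $C$ and apply admissible inputs while the $p$ vectors of $w$ arrive in order. This leads to a point $(x,w)\in C$, whose admissible inputs lie in $I_{n+1}(w)$ by \eqref{eq:claim}. So \eqref{eq:N} holds.

(ii) Suppose \eqref{eq:N} holds. Given $(x,w)\in C_p$, take any $x_{n+1}\in I_{n+1}(w)$. By \eqref{eq:step}, $x_k^+\in I_k(w^+)$ for all $k\le n$ and all $d_{p+1}$, so this input is admissible. Hence $C_p$ is controlled invariant and equals $C_{max,p}$. By \eqref{eq:claim}, there are no other admissible inputs.

Finally, every element of $D^p$ occurs as some $w^+$. So, by \eqref{eq:step}, if $I_{k+1}(w)\neq\emptyset$ for all $w$, then $I_k(w)\neq\emptyset$ for all $w$. Descending from $k=n$ shows that $C_p\ne\emptyset$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:critical}]
Only $d_1,\dots,d_n$ occur in \eqref{eq:I}. Thus, for $p\ge n$, each $I_k(d_{1:p})$ equals the set $I_k(d_{1:n})$ defined with preview time $n$. Both equalities now follow from Lemma~\ref{lem:dict} and Theorem~\ref{thm:main}.
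\end{proof}

\end{document}
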